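# A Nonseparable Banach Space in Which Best Prediction Fails under Every Equivalent Norm

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper asks whether a change of norm can take the place of reflexivity in $L^1$ prediction. Let $(\Omega,\Sigma,\mu)$ be a probability space, $\Sigma_0$ a sub-σ-field and $X$ a real Banach space. For $f\in L^1_X$ put

$$d_{\Sigma_0}(f)=\inf_{g\in L^1_X(\Sigma_0)}\|f-g\|_1,\qquad P_{\Sigma_0}(f)=\{g\in L^1_X(\Sigma_0):\|f-g\|_1=d_{\Sigma_0}(f)\}.$$

Extending work of Shintani and Ando [18], Papageorgiou and Kandilakis [15, Proposition 4.1 and Theorem 4.1] proved two facts for separable reflexive $X$. The set $P_{\Sigma_0}(f)$ is never empty, and when the functions and the σ-fields converge, every sequence of best predictors is relatively weakly compact. Rao [17] extended the existence result to dual spaces with the Radon–Nikodym property (R.N.P.). For trivial $\Sigma_0$ it suffices that $X$ be 1-complemented in its bidual (see Graf, Luschgy and Pagès [7]).

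In the opposite direction, Garkavi [5] found three points with no Chebyshev center. Konyagin [13] showed that every nonreflexive space has an equivalent norm with such a triple. Veselý [19] and Kadets [12] obtained corresponding results for medians, that is, for best constant predictors. Veselý [21] proved further that Konyagin's conclusion holds for a dense set of norms. All these results select a bad norm, and the space may also carry good ones, as $c_0$ does. We know of no earlier example in which existence fails for finite sets under every equivalent norm.

We construct such an example. It is a space $X$ of density $(2^{\aleph_0})^+$ whose dual has the R.N.P. Under every equivalent norm, both the existence and the compactness assertions of [15] fail, already for the trivial σ-field and functions with three values (Theorem 4.1). The number three is optimal for existence. The construction uses no additional set-theoretic axioms. Unlike the spaces of [15, Section 4], ours is not separable, and we make no claim about renormings of separable spaces.

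The example comes from a more general result (Theorem 3.1): *there is a Banach space which, under every equivalent norm, contains a 1-complemented isometric copy of every separable Banach space.* The closest earlier theorem is Partington's [16]. It says that for uncountable $\Gamma$, every renorming of $\ell_\infty(\Gamma)$ contains $\ell_\infty$, and hence every separable space, isometrically. That cannot yield nonexistence, since $\ell_\infty(\Gamma)$ is a dual space. The contractive projections are essential. Dowling, Randrianantoanina and Turett [2] obtained almost contractive projections onto almost isometric copies of $\ell_1$ and $c_0$, but we need exact constants and other spaces.

Section 2 contains the combinatorial tool. It is a form of Shelah's strong black box (see [3, Chapter XIII] and [6]). We prove the form that we need, and claim no novelty for the method. In Section 3 we build the space. Attaching new vectors along almost disjoint sequences goes back to Johnson and Lindenstrauss [11], and our use of vectors that nearly maximize the ratio of two norms follows James [9] and Partington [16]. Section 4 treats prediction.

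We end this section with notation and the standard facts that we use. Put $\mathfrak c=2^{\aleph_0}$ and $\lambda=\mathfrak c^+$. An ordinal is identified with the set of its predecessors. A subset of $\lambda$ is *stationary* if it meets every closed unbounded subset.

(1) The set of ordinals below $\lambda$ of cofinality $\omega$ can be split into $\lambda$ disjoint stationary sets [10, Chapter 8].

(2) Suppose that two players alternately choose elements of given sets in $\omega$ rounds, and that the second player loses exactly when she breaks a rule at some finite stage. Then one of the players has a winning strategy (Gale and Stewart [4]).

(3) A Banach space is *Asplund* if all its separable subspaces have separable duals, or equivalently if its dual has the R.N.P. [1]. This property passes to closed subspaces and $c_0$-sums. If $K$ and $Z/K$ have it, then so does $Z$ [14].

Finally, $L$ denotes the space of bounded real functions on $\lambda$ with countable support, with the norm $\|\cdot\|_\infty$. For $u\in L$ we write $u>\beta$ when every element of $\operatorname{supp}u$ exceeds $\beta$.

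## 2. Almost Disjoint Ladders

A *ladder* is a sequence $A=(u_n)_{n\ge0}$ of norm-one elements of $L$ with $u_{n+1}>\sup\operatorname{supp}u_n$ for all $n$. Its support is $\operatorname{supp}A=\bigcup_n\operatorname{supp}u_n$, and its *top* is the supremum of this set. The top has cofinality $\omega$.

A set $U$ of norm-one elements of $L$ is *unbounded* if for each $\beta<\lambda$ it contains some $u>\beta$.

Assume that $I$ is a nonempty set of cardinality at most $\mathfrak c$.

**Proposition 2.1.** *There is a family $\mathcal A$ of ladders, each carrying a label from $I$, with the following properties.*

(a) *If $A\ne B$ belong to $\mathcal A$ and have the same top $\delta$, then $\operatorname{supp}A\cap\operatorname{supp}B$ is bounded in $\delta$.*

(b) *For every $i\in I$ and every sequence $(U_n)_{n\ge0}$ of unbounded sets, some $(u_n)\in\mathcal A$ with label $i$ satisfies $u_n\in U_n$ for all $n$.*

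*Proof.* For each $\alpha<\lambda$ fix an injection $g_\alpha:\alpha\to\mathfrak c$. Call a countable set $M\subseteq\lambda$ *saturated* if

$$\xi\in M\iff g_\alpha(\xi)\in M\qquad(\alpha\in M,\ \xi<\alpha).$$

Closing under the maps $g_\alpha$ and their inverses in $\omega$ steps shows that every countable set lies in a saturated one. The union of an increasing sequence of saturated sets is saturated. So is $M\cap\gamma$ when $M$ is saturated and $\gamma\ge\mathfrak c$. For saturated $M,M'$ the definition gives

$$M\cap\mathfrak c=M'\cap\mathfrak c\ \text{ and }\ \alpha\in M\cap M'\quad\Longrightarrow\quad M\cap\alpha=M'\cap\alpha.\tag{2.1}$$

A *pair* $(M,u)$ will consist of a saturated set $M$ and a norm-one $u\in L$ supported in $M$. Its *type* is the triple $(M\cap\mathfrak c,\,o,\,u\circ\pi)$, where $o$ is the order type of $M$ and $\pi:o\to M$ is the increasing enumeration. There are at most $\mathfrak c$ types, and hence at most $\mathfrak c$ sequences $\tau=(\tau_n)$ of types.

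A *frame* is a sequence of pairs $(M_n,u_n)_{n\ge0}$ such that $M_n$ is an initial segment of $M_{n+1}$ and $u_{n+1}>\sup M_n$. Its type is the sequence of the types of its pairs. The sequence $(u_n)$ is then a ladder, and all the sets $M_n$ lie below its top.

By (1), choose pairwise disjoint stationary sets $E_{\tau,i}$ of ordinals of cofinality $\omega$, indexed by the sequences $\tau$ and by $i\in I$. Put a ladder in $\mathcal A$, with label $i$, if for some $\tau$ it comes from a frame of type $\tau$ and its top lies in $E_{\tau,i}$. The top determines both $\tau$ and $i$.

To prove (a), let $A,B\in\mathcal A$ have top $\delta$, and suppose that their supports meet unboundedly in $\delta$. They come from frames $(M_n,u_n)$ and $(M'_n,u'_n)$ of the same type. The saturated sets $M=\bigcup M_n$ and $M'=\bigcup M'_n$ lie in $\delta$, have the same intersection with $\mathfrak c$, and meet unboundedly in $\delta$. By (2.1), $M=M'$. Now $M_n$ and $M_n'$ are initial segments of $M$ of the same order type, so they coincide. Equality of types gives $u_n=u_n'$. Thus $A=B$.

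To prove (b), fix $(U_n)$ and consider, for each $\tau$, the following game. In round $n$, player I chooses $\beta_n<\lambda$. Player II must answer with a pair $(M_n,u_n)$ of type $\tau_n$ such that $M_{n-1}$ is an initial segment of $M_n$ and

$$u_n\in U_n,\qquad u_n>\max(\beta_n,\sup M_{n-1}).$$

Here $M_{-1}=\emptyset$. Player II wins if she answers in every round. We claim that she has a winning strategy for some $\tau$.

Otherwise, by (2), player I has a winning strategy $\sigma_\tau$ for every $\tau$. Regard it as a map from all finite sequences of pairs into $\lambda$. For $\gamma<\lambda$ there are at most $\mathfrak c$ finite sequences of pairs whose sets lie in $\gamma$. Hence some $h(\gamma)<\lambda$ exceeds the values of all the $\sigma_\tau$ on all these sequences.

The ordinals closed under $h$ form a closed unbounded set, which has arbitrarily large members of cofinality $\omega_1$. So we can choose recursively such members $\mathfrak c\le\gamma_0<\gamma_1<\cdots$ and vectors $u_n\in U_n$ with

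$$u_n>\gamma_n,\qquad \operatorname{supp}u_n\subseteq\gamma_{n+1}.$$

Let $M$ be a saturated set containing all their supports, and put $M_n=M\cap\gamma_{n+1}$ for $n\ge0$. The countable set $M_{n-1}$ is bounded in $\gamma_n$. Therefore $(M_n,u_n)$ is a frame, and

$$\sigma_\tau\big((M_k,u_k)_{k<n}\big)<\gamma_n\qquad\text{for all } n \text{ and all }\tau.$$

If $\tau$ is the type of this frame, then the frame is an infinite legal sequence of answers to $\sigma_\tau$. This contradiction proves the claim.

Fix $\tau$ as in the claim and a winning strategy for II. Let $C$ be the set of limit ordinals $\delta<\lambda$ such that her answer to any $\beta_0,\dots,\beta_n<\delta$ has $\sup M_n<\delta$. This set is closed and unbounded. Take $\delta\in C\cap E_{\tau,i}$ and let I play a sequence increasing to $\delta$. The answers form a frame of type $\tau$ whose ladder has top $\delta$. That ladder satisfies (b). Q.E.D.

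## 3. Contractive Projections under Renorming

Assume that $\mathcal Y$ is a nonempty family of at most $\mathfrak c$ separable Banach spaces. Let $\mathcal A$ be given by Proposition 2.1 with $I=\mathcal Y$, and write $Y_A$ for the label of $A$.

For each $Y\in\mathcal Y$ fix a sequence $(\varphi_n)_{n\ge0}$ in the unit ball of $Y^*$ such that

$$\varphi_{2j+1}=-\varphi_{2j},\qquad \limsup_j|\varphi_{2j}(y)|=\|y\|\quad(y\in Y).\tag{3.1}$$

To obtain it, let $\varphi_{2j}$ run through a countable 1-norming set, taking each value infinitely often. For $A=(u_n)\in\mathcal A$ we use the sequence belonging to $Y_A$ to define

$$J_Ay=\sum_n\varphi_n(y)u_n\qquad(y\in Y_A).$$

The sum is pointwise, and $J_A:Y_A\to L$ is a linear isometry.

For a limit ordinal $\delta<\lambda$, consider the seminorm

$$q_\delta(x)=\inf_{\alpha<\delta}\ \sup_{\alpha\le\xi<\delta}|x(\xi)|\qquad(x\in L).$$

Let $\mathcal A_\delta$ consist of the members of $\mathcal A$ with top $\delta$. Since $|\delta|\le\mathfrak c$, there are at most $\mathfrak c$ of them. Let $Z_\delta$ be the $c_0$-sum of the spaces $Y_A$, $A\in\mathcal A_\delta$, with $Z_\delta=\{0\}$ if $\mathcal A_\delta$ is empty.

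For finitely supported $z=(z_A)\in Z_\delta$, put $J_\delta z=\sum_AJ_Az_A$. By Proposition 2.1(a), the summands have disjoint supports on some final segment of $\delta$. Together with (3.1), this gives

$$q_\delta(J_\delta z)=\|z\|.\tag{3.2}$$

Our space is

$$X=X(\mathcal Y)=\Big\{x\in L:\ \inf_z q_\delta(x-J_\delta z)=0\ \text{ for every limit ordinal }\delta<\lambda\Big\},$$

where $z$ ranges over the finitely supported elements of $Z_\delta$. It is a closed subspace of $L$ containing $c_0(\lambda)$. As $L$ has cardinality $\lambda$, the density of $X$ is $\lambda$.

Let $R_\alpha$ be multiplication by the indicator of $[0,\alpha)$. On a suitable final segment of any limit ordinal, $R_\alpha x$ agrees either with $x$ or with $0$. Hence $X_\alpha=R_\alpha X$ is a closed subspace of $X$.

If $x\in X$ and $q_\delta(x-J_\delta z^k)\to0$, then (3.2) shows that $(z^k)$ converges in $Z_\delta$ to a limit depending only on $x$. Call it $T_\delta x$. The map $T_\delta:X\to Z_\delta$ is linear, and $\|T_\delta x\|=q_\delta(x)$. For $A\in\mathcal A_\delta$, let $V_Ax\in Y_A$ be the $A$-th coordinate of $T_\delta x$.

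**Lemma 3.1.** *Let $A=(u_n)\in\mathcal A$.*

(i) *For every $x\in X$,*

$$\lim_{n\to\infty}\ \sup_{\xi\in\operatorname{supp}u_n}\big|x(\xi)-\varphi_n(V_Ax)u_n(\xi)\big|=0.$$

(ii) *If every $u_n$ belongs to $X$, then $J_A$ maps $Y_A$ into $X$, and $V_AJ_A$ is the identity.*

*Proof.* Let $\delta$ be the top of $A$.

(i) If $z\in Z_\delta$ is finitely supported, then $J_\delta z=\varphi_n(z_A)u_n$ on $\operatorname{supp}u_n$ for all large $n$, by Proposition 2.1(a). So the upper limit of the expression in (i) is at most

$$q_\delta(x-J_\delta z)+\|z_A-V_Ax\|.$$

Both terms tend to zero along a sequence $(z^k)$ defining $T_\delta x$.

(ii) We check the defining condition for $J_Ay$ at each limit ordinal $\gamma$. If $\gamma>\delta$, the function vanishes on a final segment of $\gamma$. If $\gamma=\delta$, take $z_A=y$ and all other coordinates zero. This also gives $V_AJ_Ay=y$.

If $\gamma<\delta$, only finitely many of the supports of the $u_n$ meet $[0,\gamma)$. If none does, $J_Ay$ vanishes there. Otherwise let $n$ be the last such index. On $[\min\operatorname{supp}u_n,\gamma)$ the function $J_Ay$ agrees with $\varphi_n(y)u_n$, which belongs to $X$. Q.E.D.

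The next lemma will let us cancel the part of a functional that acts on an initial segment.

**Lemma 3.2.** *For each $\alpha<\lambda$, the dual $X_\alpha^*$ has cardinality at most $\mathfrak c$. If every member of $\mathcal Y$ has a separable dual, then $X$ is Asplund.*

*Proof.* The property of having a dual of cardinality at most $\mathfrak c$ holds for separable spaces. It passes to closed subspaces and to $c_0$-sums of at most $\mathfrak c$ spaces, and from $K$ and $Z/K$ to $Z$. We prove by induction that $X_\alpha$ has this property and, under the additional hypothesis, is Asplund. We have $X_0=\{0\}$, and a successor step adds one dimension.

Suppose that $\delta$ has cofinality $\omega$, and choose $0=\alpha_0<\alpha_1<\cdots$ with supremum $\delta$. The space $K=\{x\in X_\delta:q_\delta(x)=0\}$ is the $c_0$-sum of the spaces $(R_{\alpha_{n+1}}-R_{\alpha_n})X\subseteq X_{\alpha_{n+1}}$. For $x\in X_\delta$ we have $R_{\alpha_n}x\in K$ and $\|x-R_{\alpha_n}x\|_\infty\to q_\delta(x)$. Hence

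$$\operatorname{dist}(x,K)=q_\delta(x)=\|T_\delta x\|.$$

Thus $X_\delta/K$ embeds isometrically in $Z_\delta$. Both assertions for $X_\delta$ follow from the permanence properties above and (3).

Suppose that $\delta$ has uncountable cofinality. Then each separable subspace of $X_\delta$ lies in some $X_\alpha$ with $\alpha<\delta$, which settles the Asplund property. For $x^*\in X_\delta^*$, the numbers$$t_\alpha=\sup\{x^*(x):x\in X_\delta,\ \|x\|_\infty\le1,\ R_\alpha x=0\}\qquad(\alpha<\delta)$$

are nonincreasing, and so are eventually equal to a constant $t$. If $t>0$, we can choose successively any finite number of disjointly supported vectors in the unit ball on which $x^*$ exceeds $t/2$. Their sum is again in the unit ball, contradicting the boundedness of $x^*$. So $x^*=x^*\circ R_\alpha$ for some $\alpha<\delta$. It follows that $|X_\delta^*|\le|\delta|\cdot\mathfrak c=\mathfrak c$.

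Finally, each separable subspace of $X$ lies in some $X_\alpha$. Q.E.D.

We can now prove the main theorem.

**Theorem 3.1.** *Let $N$ be any equivalent norm on $X=X(\mathcal Y)$, and let $Y\in\mathcal Y$. There are linear maps $J:Y\to X$ and $V:X\to Y$ such that*

$$VJy=y,\qquad N(Jy)=\|y\|,\qquad \|Vx\|\le N(x)\qquad(y\in Y,\ x\in X).$$

*Thus $JV$ is a contractive projection of $(X,N)$ onto an isometric copy of $Y$.*

*Proof.* The positive numbers

$$\rho_\alpha=\sup\{N(x):x\in X,\ \|x\|_\infty\le1,\ R_\alpha x=0\}\qquad(\alpha<\lambda)$$

are nonincreasing, and hence constant from some $\beta<\lambda$ on. Multiplying $N$ by a scalar does not affect the assertion, so we may suppose that this constant is $1$. In particular,

$$N(x)\le\|x\|_\infty\qquad\text{whenever }R_\beta x=0.\tag{3.3}$$

For each $u\in X$ choose $x_u^*\in X^*$ with $|x_u^*(\cdot)|\le N(\cdot)$ and $x_u^*(u)=N(u)$. Since $\rho_\alpha=1$ for all $\alpha\ge\beta$, each of the sets

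$$W_j=\{u\in X:\|u\|_\infty=1,\ u>\beta,\ N(u)>1-2^{-j}\}\qquad(j\ge0)$$

is unbounded. Partition $W_j$ according to the restriction of $x_u^*$ to $X_\beta$. By Lemma 3.2 there are at most $\mathfrak c$ classes. Since $\lambda$ is regular and exceeds $\mathfrak c$, one class is unbounded. Let $U_{2j}=U_{2j+1}$ be that class.

Proposition 2.1(b) supplies $A=(u_n)\in\mathcal A$ with label $Y$ and $u_n\in U_n$ for all $n$. Put $J=J_A$, $V=V_A$ and $x_n^*=x^*_{u_n}$. Then

$$x_n^*(u_n)\to1,\qquad x^*_{2j}=x^*_{2j+1}\ \text{ on }X_\beta.\tag{3.4}$$

By Lemma 3.1(ii), $J$ maps into $X$ and $VJ$ is the identity. By (3.3), $N(Jy)\le\|y\|$.

To estimate $V$, take $x\in X$ with $\|x\|_\infty\le1$, and set

$$y=Vx,\qquad x'=x-R_\beta x,\qquad w_n=x'-\varphi_n(y)u_n.$$

Lemma 3.1(i) gives numbers $\varepsilon_n\to0$ such that $|w_n|\le\varepsilon_n$ on $\operatorname{supp}u_n$. Off this support, $|w_n|\le1$. Hence $\|u_n\pm w_n\|_\infty\le1+\varepsilon_n$. Both vectors vanish below $\beta$, so (3.3) yields

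$$x_n^*(u_n)+|x_n^*(w_n)|\le1+\varepsilon_n.$$

By (3.4) we get $x_n^*(w_n)\to0$, and therefore $x_n^*(x')-\varphi_n(y)\to0$. Using (3.4) again, together with (3.1), we obtain

$$\tfrac12(x^*_{2j}-x^*_{2j+1})(x)=\tfrac12(x^*_{2j}-x^*_{2j+1})(x')=\varphi_{2j}(y)+o(1).$$

The left side has absolute value at most $N(x)$. Taking upper limits gives $\|Vx\|\le N(x)$, and by homogeneity this holds for all $x\in X$. Finally, $\|y\|=\|VJy\|\le N(Jy)$. Q.E.D.

Up to isometry there are only $\mathfrak c$ separable Banach spaces, since each embeds in $C[0,1]$. So we may let $\mathcal Y$ contain a copy of all of them, or of all those with separable dual.

**Corollary.** *There is a Banach space of density $\mathfrak c^+$ which, under every equivalent norm, contains a 1-complemented isometric copy of every separable Banach space. There is also an Asplund space of this density with the same property for all Banach spaces with separable dual.*

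*Remark.* Every renorming of either space contains the two-dimensional space $\ell_\infty^2$, so none is strictly convex or smooth. In particular, no separable space can have either property. Asplund spaces with no strictly convex or smooth renorming were first constructed by Haydon [8].

## 4. Failure of Best Prediction

By Theorem 3.1, it is enough to exhibit the failure in one separable space with one norm. Triples without a center are classical [5, 13, 19]. We give a direct example that also detects the loss of compactness.

For $v\in\mathbb R^3$, let $s(v)$ be the sum of its coordinates. Let $Y$ be the space of sequences $y=(y_k)_{k\ge1}$ in $\mathbb R^3$ for which both $(y_k)$ and $(k\,s(y_k))$ converge, with

$$\|y\|=\sup_k\max\{\|y_k\|_\infty,\ k|s(y_k)|\}.$$

Replacing the third coordinate of $y_k$ by $k\,s(y_k)$ is an isomorphism onto the space of all convergent sequences in $\mathbb R^3$. So $Y$ is isomorphic to $c_0$.

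For $S\subseteq\{1,2,\dots\}$, put $\theta_k=\chi_S(k)/(3k)$. Define $a_1^S,a_2^S,a_3^S\in Y$ by their respective $k$-th terms

$$(1+\theta_k,\,-1+\theta_k,\,-2\theta_k),\qquad(-2\theta_k,\,1+\theta_k,\,-1+\theta_k),\qquad(-1+\theta_k,\,-2\theta_k,\,1+\theta_k).$$

All these terms have coordinate sum zero. Let $y^S$ be the sequence with $k$-th term $(\theta_k,\theta_k,\theta_k)$. Since $k\,s(y^S_k)=\chi_S(k)$, it belongs to $Y$ exactly when $S$ is finite or cofinite. Put

$$\Phi_S(y)=\frac13\sum_{i=1}^3\|y-a_i^S\|.$$

**Lemma 4.1.** *For every $S$,*

$$\inf_{y\in Y}\Phi_S(y)=\inf_{y\in Y}\max_i\|y-a_i^S\|=1.$$

*A point $y\in Y$ satisfies $\Phi_S(y)=1$ if and only if $y=y^S$.*

*Proof.* Any two of the $a_i^S$ differ by $2$ in some coordinate. Hence

$$\|y-a_i^S\|+\|y-a_j^S\|\ge2\qquad(i\ne j).$$

It follows that $\Phi_S(y)\ge1$, and that equality forces all three distances to be $1$. In that case each coordinate of $y_k$ lies within $1$ of both $1+\theta_k$ and $-1+\theta_k$, so $y=y^S$.

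Conversely, the $k$-th term of $a_i^S-y^S$ is a permutation of $(1,-1,-3\theta_k)$, and $3k\theta_k\le1$. So all three distances equal $1$ when $y^S\in Y$.

For arbitrary $S$, keep the first $m$ terms of $y^S$ and replace the rest by zero. The resulting point of $Y$ is within $1+1/(3m)$ of each $a_i^S$. Q.E.D.

From now on, $X=X(\mathcal Y)$ for any family $\mathcal Y$ as in Section 3 that contains $Y$. In particular we may take $\mathcal Y=\{Y\}$, and then $X^*$ has the R.N.P. by Lemma 3.2.

Assume that $\Omega$ has a measurable partition into sets $\Omega_1,\Omega_2,\Omega_3$ of measure $1/3$, each independent of $\Sigma_0$. For example, $\Omega$ may have three equally likely points and $\Sigma_0$ may be trivial. Prediction errors and best predictors are computed from the chosen norm $N$ on $X$.

**Theorem 4.1.** *For every equivalent norm $N$ on $X$, the following hold.*

(i) *There is a three-valued $f\in L^1_X$ with $P_{\Sigma_0}(f)=\emptyset$. No minimizing sequence for $f$ has a weakly convergent subsequence.*

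(ii) *There are three-valued $f_n,f\in L^1_X$, with $f_n\to f$ uniformly, such that $P_{\Sigma_0}(f)$ and all the sets $P_{\Sigma_0}(f_n)$ are nonempty, but no sequence $g_n\in P_{\Sigma_0}(f_n)$ has a weakly convergent subsequence. Moreover, $\|g_n-g\|_1\ge1$ whenever $g_n\in P_{\Sigma_0}(f_n)$ and $g\in P_{\Sigma_0}(f)$.*

*Proof.* Take $J$ and $V$ from Theorem 3.1 and define

$$f_S=\sum_{i=1}^3\chi_{\Omega_i}Ja_i^S.$$

For $g\in L^1_X(\Sigma_0)$, independence and Lemma 4.1 give

$$\|f_S-g\|_1=\int_\Omega\frac13\sum_{i=1}^3N(g-Ja_i^S)\,d\mu\ \ge\ \int_\Omega\Phi_S(Vg)\,d\mu\ \ge\ 1.\tag{4.1}$$

The constant function $Jy$ has error $\Phi_S(y)$, so $d_{\Sigma_0}(f_S)=1$. By (4.1) and Lemma 4.1, every best predictor satisfies $Vg=y^S$ almost everywhere. Conversely, if $y^S\in Y$, the constant $Jy^S$ is a best predictor. Thus $P_{\Sigma_0}(f_S)$ is nonempty exactly when $S$ is finite or cofinite.

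For (i), let $S$ be the set of even numbers. A weak limit of a minimizing subsequence would lie in the closed subspace $L^1_X(\Sigma_0)$. By weak lower semicontinuity of the norm it would be a best predictor, and there is none.

For (ii), put $S_n=\{k:k\ge n\}$, $f_n=f_{S_n}$ and $f=f_\emptyset$. All these functions have best predictors, and $N(f_n-f)\le2/(3n)$ everywhere. The operator

$$Q:L^1_X\to Y,\qquad Qg=\int_\Omega Vg\,d\mu,$$

is a contraction. It equals $y^{S_n}$ on $P_{\Sigma_0}(f_n)$ and $0$ on $P_{\Sigma_0}(f)$. Since $\|y^{S_n}\|=1$, the distance estimate follows.

If a subsequence of $(g_n)$ converged weakly, so would a subsequence of $(y^{S_n})$. Its limit would be $0$, because the $k$-th term of $y^{S_n}$ vanishes for $n>k$. But the continuous functional $y\mapsto\lim_kk\,s(y_k)$ equals $1$ at every $y^{S_n}$. This is a contradiction. Q.E.D.

*Remarks.* (1) The function in (i) has no best predictor in $L^p_X$ for any $1\le p\le\infty$. Indeed, $\|f-g\|_p\ge\|f-g\|_1>1$ for every predictor $g$, while by Lemma 4.1 constants bring the error arbitrarily close to $1$. So under every equivalent norm, $X$ contains three points with neither a median nor a Chebyshev center. In particular, $X$ is not isomorphic to any space in Veselý's class (GC) of spaces admitting generalized centers for finite sets [20].

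(2) Three values are necessary in (i). Suppose that $f$ takes only the values $a$ and $b$, in any Banach space, and put $\pi=E^{\Sigma_0}\chi_{\{f=a\}}$. For every $x$,

$$\pi\|x-a\|+(1-\pi)\|x-b\|\ge\min(\pi,1-\pi)\,\|a-b\|.$$

Hence the function equal to $a$ on $\{\pi\ge1/2\}$ and to $b$ elsewhere is a best predictor.

(3) The same method shows that neither space of the Corollary is proximinal in its bidual under any equivalent norm. Give $c_0$ the norm $\|y\|_\infty+\sum_k2^{-k}|y_k|$, whose bidual norm is given by the same formula. The vector $z=(1,1,\dots)$ is at distance $1$ from $c_0$, and this distance is not attained. If $J$ and $V$ are the maps of Theorem 3.1 for this space, then $J^{**}z$ is at distance $1$ from $X$. A nearest point $x\in X$ would give the nearest point $Vx$ to $z$.
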